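# ON LAGRANGE MULTIPLIERS FOR LINEAR CONTROL PROBLEMS WITH TARGETS ON THE BOUNDARY OF THE REACHABLE SET

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

Tagawa [1] applied his multiplier rule to the minimization of $\int f(x(t))\,dt$ over the trajectories of a linear system, under endpoint conditions and a convex phase constraint. His Theorem 4.2 asserts that multipliers exist in normal form, that is, with coefficient one for the cost, as soon as some feasible trajectory satisfies the phase constraint strictly. Nothing is assumed about the position of the target in the reachable set. The proof rests on Lemma 4.1 of [1], which fails when both endpoints are fixed and the target lies on the boundary of that set. The assertion itself is then false in general (Example 3.1). For some systems, however, it is true at every boundary point and for every cost. We ask which systems these are.

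We consider systems $\dot x=Ax+Bu$ in $R^n$, $n\ge2$, with constant coefficients, a compact convex control set $U$ and both endpoints fixed. We assume the general position condition (G) of Section 2. A target is called *regular* if normal multipliers exist for all initial points, all convex $C^1$ costs depending on the state, and all strictly feasible convex phase constraints. In this setting the answers are as follows.

1. On a given time interval, either all targets outside a set of dimension at most $n-2$ are regular, or an open piece of the boundary consists of irregular targets. The first alternative holds exactly when every control leading to the boundary switches at most $n-1$ times.
2. If the first alternative holds on every interval, then $A$ has real spectrum and $BU$ is a polytope with at most $2n$ vertices. This bound is attained.
3. When $U$ is a box, all targets are regular if and only if a Haar condition holds. After parallel inputs are merged, this happens on every interval in just two cases: one input and real spectrum, or two inputs, simple real spectrum and an alternating sign pattern.

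Section 2 contains the definitions and a construction of costs which admit no multipliers. The first two results are proved in Section 3, and the third in Section 4. Earlier work, of which [2] is the closest, is discussed after the theorems.

## § 2. Preliminaries.

We absorb $B$ into the control. Thus $V=BU$ is a compact convex subset of $R^n$, which we suppose to have more than one point, and $n\ge 2$. A *control* is a measurable function from $I=[0,T]$ into $V$, and its trajectories solve $\dot x=Ax+u$. Controls which agree almost everywhere are identified. Put

$$E(u)=\int_0^Te^{A(T-t)}u(t)\,dt .$$

The set $K$ of all $E(u)$ is compact and convex, and its points are the *targets*. For $d\in K$ and $a\in R^n$ we consider the problem

$$
(P)\qquad
\begin{aligned}
&\text{minimize } J(x)=\int_0^Tf(x(t))\,dt\ \text{ over all trajectories } x\\
&\text{subject to } x(0)=a,\quad x(T)=e^{AT}a+d,\quad g(x(t))\le0\ \text{ on } I .
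\end{aligned}
$$

As in [1], $f$ is convex of class $C^1$, $g$ is convex of class $C^2$, and we require:

(2.1) some feasible trajectory satisfies $g(x(t))<0$ on $I$.

*Multipliers* for an optimal trajectory $\bar x$ are a row vector $\beta$ and a finite measure $\mu\ge0$, carried by $\{t\mid g(\bar x(t))=0\}$, such that

$$\int_0^T f_x(\bar x)(x-\bar x)\,dt+\int_I g_x(\bar x)(x-\bar x)\,d\mu+\beta\,(x(T)-\bar x(T))\ge0\tag{2.2}$$

for all trajectories $x$ starting at $a$. This is inequality (4.12) of [1], with the initial condition kept as a constraint.

**DEFINITION 2.1.** A target $d$ is *regular* if, for all $a,f,g$ satisfying (2.1), every optimal trajectory of $(P)$ has multipliers.

For a row vector $\psi$ and a point $w\in V$ we write

$$p_\psi(t)=\psi e^{-At},\qquad N(w)=\{\varphi\mid \varphi v\le\varphi w\text{ for all }v\in V\}.$$

The following assumption is in force throughout, except in Example 4.1.

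**(G):** $A$ has a cyclic vector. For each $\psi\ne0$ and almost every $t\in R$, the functional $p_\psi(t)$ attains its maximum on $V$ at a single point $u_\psi(t)$.

For polytopes, (G) follows from the usual general position condition [3, Chapter III]. The restrictions of the functions $u_\psi$ to $I$ are called *extremal* controls.

**LEMMA 2.1.** *The set $K$ has interior points, and $E(u)\in\partial K$ if and only if $u$ is extremal. Each $d\in\partial K$ is reached by exactly one control $u^d$. The mappings $\psi\mapsto u_\psi$ and $d\mapsto u^d$ are continuous into $L^1$.*

**PROOF.** Since $\psi e^{-AT}E(u)=\int_0^T p_\psi u\,dt$, the only control maximizing this quantity is $u_\psi$. In particular, no non-zero functional is constant on $K$. The first two assertions now follow from the supporting hyperplane theorem.

If $\psi_j\to\psi\neq0$, then $u_{\psi_j}\to u_\psi$ almost everywhere by uniqueness of the maximizer, hence in $L^1$. If $d_j\to d$ in $\partial K$, write $u^{d_j}=u_{\psi_j}$ with $|\psi_j|=1$. Every cluster point $\psi$ of $\{\psi_j\}$ satisfies $E(u_\psi)=d$, so that $u^{d_j}\to u^d$. Q. E. D.

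**LEMMA 2.2.** *Every interior point of $K$ is regular. A point $d\in\partial K$ is regular if and only if, for all $a$ and $f$, the equation*

$$\dot q=-qA+f_x(\bar x(t))\tag{2.3}$$

*has a solution such that*

$$q(t)\in N(u^d(t))\quad\text{for almost all }t\in I .\tag{2.4}$$

*Here $\bar x$ is the trajectory of $u^d$ starting at $a$.*

**PROOF.** Let $d\in\operatorname{int}K$, and let $\bar x$ be optimal. Consider the triples $(\rho,y,e)\in R\times C(I)\times R^n$ such that

$$\rho\ge J(x)-J(\bar x),\qquad y\ge g\circ x,\qquad e=x(T)-\bar x(T)$$

for some trajectory $x$ starting at $a$. They form a convex set with interior points, and the origin lies on its boundary. Hence there is $(\eta,\mu,\beta)\ne0$, with $\eta\ge0$ and $\mu\ge0$, such that

$$\eta\,(J(x)-J(\bar x))+\int_I g(x)\,d\mu+\beta\,(x(T)-\bar x(T))\ge0$$

for all these $x$. If $\eta=0$, then (2.1) gives $\mu=0$, and $d\in\operatorname{int}K$ gives $\beta=0$. So we may take $\eta=1$. Setting $x=\bar x$ gives the condition on the support of $\mu$, and differentiation along segments gives (2.2).

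If $d\in\partial K$, then $\bar x$ is the only feasible trajectory, and (2.1) forces $\mu=0$. Let $q$ solve (2.3) with $q(T)=-\beta$. Integration by parts turns (2.2) into $\int_0^T q\,(u-u^d)\,dt\le0$ for all controls $u$, which is equivalent to (2.4). Q. E. D.

The next lemma supplies the costs without multipliers. Let $\Pi$ be the least positive number for which $e^{A\Pi}$ is the identity, and let $\Pi=\infty$ if there is none.

**LEMMA 2.3.** *Let $t_1<\dots<t_l$ be points of $I$ with $t_l-t_1\le\Pi$, and let $y_1,\dots,y_l$ be non-zero vectors with $\sum e^{-At_i}y_i=0$. Given any control, there are an initial point $a$ and a cost $f(x)=\exp(cx)$ such that every solution of (2.3) along the corresponding trajectory satisfies*

$$\sum q(t_i)y_i<0 .$$

**PROOF.** Put $z(s)=\sum_{t_i<s}e^{A(s-t_i)}y_i$. This function vanishes outside $[t_1,t_l]$ and jumps by $y_i$ at $t_i$. Between the jumps we have $(qz)'=f_x(\bar x)z$. Therefore

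$$\sum q(t_i)y_i=-\int_{t_1}^{t_l}\exp(c\bar x(s))\,cz(s)\,ds.\tag{2.5}$$

Choose $c$ so that $c,cA,\dots,cA^{n-1}$ are independent, and put $\Gamma(s)=ce^{As}$. The derivative $\Gamma'$ never vanishes. The curve $\Gamma$ is injective on $[t_1,t_l]$, except that its ends coincide when $t_l-t_1=\Pi$. In that case also $\Gamma'(t_1)=\Gamma'(t_l)$.

Let $\Sigma$ be the union of those intervals $[t_i,t_{i+1}]$ in whose interior $z\ne0$. It contains $[t_1,t_2]$. By the choice of $c$ and analyticity, $cz$ has finitely many zeros in $\Sigma$. Let $F$ consist of these zeros and the points $t_i$. Almost every $\xi\in R^n$ has both of the following properties: the function $\gamma\mapsto\gamma\xi$ has a unique maximizer on the compact set $\Gamma(\Sigma)$, and $\Gamma'(s)\xi\ne0$ for all $s\in F$. Fix such a $\xi$.

Then $\Gamma(s)\xi$ has a unique maximizer $s_0$ on $\Sigma$. Indeed, if the two ends of the curve coincided and were maximizers, we would have $\Gamma'(t_1)\xi\le0\le\Gamma'(t_l)\xi$, and so $\Gamma'(t_1)\xi=0$. Either $s_0$ is an endpoint of a component of $\Sigma$, or it is a critical point and hence not in $F$. In both cases $cz$ has a constant sign almost everywhere on $\Sigma$ near $s_0$. Replacing $(c,\xi)$ by $(-c,-\xi)$ if necessary, we make this sign positive.

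Take $a=r\xi$. Then $c\bar x(s)=r\,\Gamma(s)\xi+O(1)$ uniformly in $s$. As $r\to+\infty$, a neighborhood of $s_0$ dominates the integral in (2.5), which thus becomes positive. Q. E. D.

A point $t\in(0,T)$ is a *switching point* of a control if there is no neighborhood of $t$ on which the control is almost everywhere constant. The controls with at most $k$ switching points are step functions, and they form a compact subset $\mathcal S_k$ of $L^1$.

**LEMMA 2.4.** *If $d\in\partial K$ and $u^d$ has at least $n$ switching points, then $d$ is not regular.*

**PROOF.** Write $u^d=u_\psi$. This function is continuous on the set $D$ of times at which the maximizer is unique. So a continuous function $q$ satisfying (2.4) satisfies it at every point of $D\cap I$.

Let $t$ be a switching point. Choose $s_j,s_j'\to t$ in $D$ with $u_\psi(s_j)\ne u_\psi(s_j')$. We may suppose that the unit vectors $e_j$ in the direction of $u_\psi(s_j)-u_\psi(s_j')$ converge to a vector $e(t)$. From $q(s_j)e_j\ge0\ge q(s_j')e_j$ we get

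$$q(t)e(t)=0\quad\text{for every continuous }q\text{ satisfying (2.4).}\tag{2.6}$$

Take switching points $t_1<\dots<t_n$. By (2.6) with $q=p_\psi$, the $n$ vectors $e^{-At_i}e(t_i)$ lie in the kernel of $\psi$, so they are dependent. If $t_n-t_1\le\Pi$, the non-zero terms of a dependence relation give vectors $y_i$ as in Lemma 2.3. If $t_n-t_1>\Pi$, then periodicity shows that (2.6) holds at $t_1+\Pi$ with the vector $e(t_1)$. We then use the times $t_1,\ t_1+\Pi$ and the vectors $e(t_1),\ -e(t_1)$.

In either case (2.4) implies that the sum in Lemma 2.3 vanishes. That lemma provides $a$ and $f$ for which no solution of (2.3) has this property. Q. E. D.

## § 3. Existence of multipliers for convex control sets.

**THEOREM 3.1.** *Assume (G) and fix $T>0$. The following conditions are equivalent.*

- (a) *The regular points of $\partial K$ are dense in $\partial K$.*
- (b) *The irregular targets lie in a closed set of Hausdorff dimension at most $n-2$.*
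- (c) *Every extremal control has at most $n-1$ switching points.*
- (d) *If $u$ is extremal and $\theta$ is an increasing $C^1$ diffeomorphism of $I$, then $u\circ\theta$ is extremal.*

*When they hold, every $d\in\partial K$ for which $u^d$ has exactly $n-1$ switching points is regular.*

**PROOF.** Non-empty open subsets of $\partial K$ have dimension $n-1$, so (b) implies (a). The set of $d\in\partial K$ with $u^d\notin\mathcal S_{n-1}$ is open in $\partial K$ by Lemma 2.1, and contains no regular point by Lemma 2.4. So (a) implies (c).

*(d) implies (c).* Suppose that an extremal $u$ has $n$ switching points, and surround them by disjoint open intervals $I_i\subset I$. There are smooth functions $\chi_i$, with compact support in $I_i$, such that $\int\chi_i'u\,dt\ne0$. For small $s\in R^n$, put $\theta_s(t)=t+\sum s_i\chi_i(t)$ and $u_s=u\circ\theta_s^{-1}$. These controls are distinct, because

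$$\int_{I_i}u_s\,dt=\int_{I_i}u\,dt+s_i\int\chi_i'u\,dt .$$

By (d) and Lemma 2.1, $s\mapsto E(u_s)$ is a continuous injection of an open subset of $R^n$ into $\partial K$. This contradicts invariance of domain.

From now on we assume (c), and derive (d) and (b) in four steps.

*Step 1. The extremal controls take only countably many values.* Suppose that $u_\psi=w$ on an interval. The vectors $p_\psi(t)$, for $t$ in that interval, span an $A$-invariant space $\Psi$ of row vectors. Hence the convex cone $N(w)\cap\Psi$ has interior points relative to $\Psi$.

For a fixed $\Psi$, the interiors belonging to distinct points $w,w'$ are disjoint. Otherwise some $\varphi\ne0$ would satisfy $p_\varphi(t)\in N(w)\cap N(w')$ for all small $t$, contrary to (G). Thus each $\Psi$ accounts for countably many values. A matrix with a cyclic vector has only finitely many invariant subspaces, and the claim follows.

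The set $Z=\{d\in\partial K\mid u^d\in\mathcal S_{n-2}\}$ is closed. By the claim, it is covered by countably many smooth images of an $(n-2)$-simplex. So it has dimension at most $n-2$, and $\Omega=\partial K\setminus Z$ is open and dense in $\partial K$.

*Step 2. Proof of (d).* For $d\in\Omega$, let $w_0,\dots,w_{n-1}$ be the successive values of $u^d$, and let $\tau_1<\dots<\tau_{n-1}$ be its switching points. The set $\mathcal S_{n-1}$ is a continuous image of the product of $V^n$ and a closed simplex, and $u^d$ has a unique preimage there. By compactness, the $w_i$ and $\tau_i$ depend continuously on $d\in\Omega$. The $w_i$ range over a countable set, so they are locally constant.

Fix a sequence of values which occurs. The mapping $d\mapsto(\tau_i)$ sends the corresponding open subset of $\partial K$ continuously and injectively into

$$\Delta=\{0<\tau_1<\dots<\tau_{n-1}<T\}.$$

Its image is open by invariance of domain. It is also closed in $\Delta$, because an $L^1$ limit of extremal controls is extremal. Hence the image is all of $\Delta$. This proves (d) for $u=u^d$ with $d\in\Omega$. The general case follows by density.

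*Step 3. A perturbation property.* Fix $d\in\Omega$ and any $\psi\ne0$ with $u_\psi=u^d$ on $I$. For $\varphi$ near $\psi$, the control $u_\varphi$ has the same sequence of values and nearby switching points. Since $\varphi\mapsto p_\varphi(t)$ is a linear isomorphism, we obtain:

(3.1) $p_\psi(t)\in\operatorname{int}N(u^d(t))$ for all $t\in I$ other than the $\tau_i$;

(3.2) $N(w_{i-1})\cup N(w_i)$ is a neighborhood of $p_\psi(\tau_i)$.

Here $u^d$ is taken continuous at $0$ and $T$. Put $e_i=w_i-w_{i-1}$. Then $p_\psi(\tau_i)e_i=0$ and $\dot p_\psi(\tau_i)e_i\ge0$. We claim that

$$\dot p_\psi(\tau_i)e_i>0.\tag{3.3}$$

If $e_i$ were an eigenvector of $A$, then $p_\psi e_i$ would vanish identically, contrary to (G). Hence there is a row vector $\chi$ with $p_\chi(\tau_i)e_i=0$ and $\dot p_\chi(\tau_i)e_i<0$. Suppose that (3.3) fails, and let $\varphi=\psi+\varepsilon\chi$ with $\varepsilon>0$ small. Then $p_\varphi e_i$ passes from positive to negative values at $\tau_i$. But on a fixed neighborhood of $\tau_i$, the control $u_\varphi$ equals first $w_{i-1}$ and then $w_i$, so that $p_\varphi e_i$ is first non-positive and then non-negative. This contradiction proves (3.3).

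We deduce the following.

(3.4) *If $r$ is a row vector function of class $C^1$ with $r(\tau_i)e_i=0$ for all $i$, then $q=r+Mp_\psi$ satisfies (2.4) for all large $M$.*

Choose a closed interval about each $\tau_i$ on which $\dot p_\psi e_i>0$ and $p_\psi$ stays in the interior of $N(w_{i-1})\cup N(w_i)$. For large $M$, the function $p_\psi+r/M$ has the same two properties. Its product with $e_i$ then has the sign of $t-\tau_i$, and this sign selects the correct one of the two cones. On the rest of $I$ we use (3.1) and compactness.

*Step 4. Every $d\in\Omega$ is regular.* Put

$$C=\{\psi\mid p_\psi\text{ satisfies (2.4)}\},\qquad L=\{\psi\mid p_\psi(\tau_i)e_i=0,\ 1\le i\le n-1\}.$$

Then $C$ is a non-zero closed convex cone in $L$, and by (G) it contains no line. Applying (3.4) to $r=p_\varphi$ with $\varphi\in L$, we see that every non-zero point of $C$ is interior to $C$ relative to $L$. So $C\setminus\{0\}$ is open and closed in $L\setminus\{0\}$. If $\dim L\ge2$, connectedness would give $C=L$. Hence $\dim L=1$, and the $n-1$ functionals defining $L$ are independent.

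Now let $a$ and $f$ be given. By adding a suitable $p_\varphi$ to any solution of (2.3), we get a solution $r$ with $r(\tau_i)e_i=0$ for all $i$. By (3.4), the solution $r+Mp_\psi$ satisfies (2.4) for large $M$. So $d$ is regular. All irregular targets therefore lie in $Z$, which proves (b). Q. E. D.

The exceptional set in (b) cannot be omitted.

**EXAMPLE 3.1.** Let $\dot x_1=x_2$, $\dot x_2=-x_1+u$, $|u|\le1$. Consecutive switching points are $\pi$ apart, so (c) holds exactly when $T\le\pi$. Take $T=\pi$, $x(0)=(0,0)$, $x(\pi)=(2,0)$, $f(x)=x_1$ and $g\equiv-1$. The only feasible control is $u\equiv1$, so (2.4) requires $q_2\ge0$. But (2.3) gives $\ddot q_2+q_2=-1$, whence $q_2(0)+q_2(\pi)=-2$. There are no multipliers, although all the hypotheses of Theorem 4.2 in [1] are satisfied.

When the interval is arbitrary, condition (d) restricts the control set severely.

**THEOREM 3.2.** *Assume (G), and suppose that the conditions of Theorem 3.1 hold for every $T>0$. Then all eigenvalues of $A$ are real, and every extreme point of $V$ maximizes some left eigenvector of $A$ on $V$. In particular, $V$ is a polytope with at most $2k$ vertices, where $k\le n$ is the number of distinct eigenvalues.*

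**PROOF.** Suppose that $A$ has a non-real eigenvalue. Then there are $\psi\ne0$ and $h>0$ such that $p_\psi(t+h)$ is a negative multiple of $p_\psi(t)$ for all $t$. Hence $u_\psi(t+h)\ne u_\psi(t)$ almost everywhere, and (c) fails for large $T$.

Let $w$ be an exposed point of $V$, exposed by $\psi$. The first value of the step function $u_\psi$ maximizes $p_\psi(0)=\psi$, so it equals $w$. Stretching the first interval by means of (d) and passing to the limit, we find that the constant control $w$ is extremal on $[0,T]$. Thus, for every $T$, some unit vector $\varphi_T$ satisfies $p_{\varphi_T}(t)\in N(w)$ on $[0,T]$. A cluster point $\varphi$ as $T\to\infty$ satisfies

$$p_\varphi(t)\in N(w)\quad\text{for all }t\ge0 .$$

Since the spectrum is real, the Jordan form shows that $p_\varphi(t)/|p_\varphi(t)|$ converges to a left eigenvector as $t\to\infty$. This eigenvector lies in $N(w)$.

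By (G), there are exactly $2k$ left eigenvectors of unit length, and each has a unique maximizer on $V$. So $V$ has at most $2k$ exposed points. The exposed points are dense in the extreme points by Straszewicz's theorem [4, Theorem 18.6], so there are no other extreme points. Q. E. D.

The bound $2n$ is attained. Let $A$ be diagonal with distinct real entries $\lambda_i$, and let $V=\{v\mid\sum|v_i|\le1\}$. The maximizer of $p_\psi(t)$ is determined by the largest of the functions $\log|\psi_i|-\lambda_it$ with $\psi_i\neq0$. These are at most $n$ affine functions with distinct slopes, so (G) holds, and (c) holds for every $T$.

In the plane, the necessary conditions are also sufficient.

**COROLLARY 3.3.** *Assume (G) and $n=2$. All targets are regular for every $T$ if and only if $A$ has real spectrum and every extreme point of $V$ maximizes a left eigenvector.*

**PROOF.** Necessity is Theorem 3.2. Conversely, $V$ is a polytope, and the normal cone of each vertex is a sector with a left eigenvector in its interior. The direction of $p_\psi(t)$ is either constant or moves monotonically between two consecutive eigendirections. It cannot traverse a whole normal cone, so there is at most one switching point.

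Boundary targets with one switching point are regular by Theorem 3.1. If $u^d\equiv w$, take a left eigenvector $\psi\in\operatorname{int}N(w)$. Adding a large multiple of $p_\psi$ to any solution of (2.3) gives (2.4). Q. E. D.

For $n\ge3$ and general $V$, we do not know whether the exceptional set must be empty when (c) holds for all $T$. Section 4 shows that it is empty for boxes.

Constraint qualifications such as (RA) in [1] obtain normality by excluding abnormal multipliers. They cannot apply on $\partial K$, where abnormal multipliers always exist. Boundary targets of time-invariant systems are considered by Tits, Absil and Tits [2]. They give a negative result for integrands with a term depending on the control, and then restrict their study of such targets to linear integrands. We claim no priority for the case of one input and a linear cost. The results above concern all convex costs of the state, and the shape of the control set is a conclusion rather than a hypothesis.

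For one input and real spectrum, (c) is Feldbaum's theorem on $n$ intervals (see [3, Chapter III]). Theorem 3.2 may be read as a converse of that theorem for convex control sets satisfying (G).

## § 4. Application to systems with independent inputs.

We now take

$$V=\Big\{\sum_{j=1}^mu_jb_j\ \Big|\ |u_j|\le1\Big\}.$$

We suppose that the $b_j$ are non-zero and pairwise non-parallel, since parallel inputs can be merged. Assumption (G) then says that each pair $(A,b_j)$ is controllable. In particular, $b_j$ and $Ab_j$ are independent.

The *switching functions* of $\psi\ne0$ are $s_j(t)=p_\psi(t)b_j$. They are analytic and do not vanish identically. We have $u_\psi=\sum(\operatorname{sign}s_j)b_j$, and for this control (2.4) reads

$$s_j(t)\cdot q(t)b_j\ge0\qquad(t\in I,\ 1\le j\le m).\tag{4.1}$$

A *node* is a pair $(j,t)$ with $t\in I$. We consider the following Haar condition.

**(H):** For any $n$ distinct nodes $(j,t)$, the vectors $e^{-At}b_j$ are linearly independent.

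Equivalently, the switching functions of any $\psi\ne0$ vanish at no more than $n-1$ nodes.

**THEOREM 4.1.** *Let $V$ be as above, let each pair $(A,b_j)$ be controllable, and fix $T>0$. All targets are regular if and only if (H) holds.*

**PROOF.** *Necessity:* We first observe the following.

(4.2) *If the switching functions of some $\psi$ have altogether at least $n$ sign changes in $(0,T)$, then (c) fails.*

Indeed, sign changes persist under small perturbations of $\psi$. The vectors $\psi$ for which two switching functions have a common zero lie in finitely many smooth one-parameter families of subspaces of codimension two, so they form a null set. After a perturbation, the sign changes thus occur at distinct times, and these are switching points.

Suppose that all targets are regular, so that (c) holds. Then $T\le\Pi$. Otherwise, choose $\psi$ so that $s_1$ has a simple zero at some $t_1\in(0,T-\Pi)$. Then (4.1) forces $q(t_1)b_1=q(t_1+\Pi)b_1=0$, and Lemma 2.3 with the vectors $b_1,-b_1$ shows that $E(u_\psi)$ is not regular.

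Now suppose that the switching functions of $\psi\ne0$ vanish at $n$ distinct nodes. Let $D$ be the set of those among them which are not sign changes in $(0,T)$. For $\nu=(j,t)\in D$, let $\epsilon_\nu$ be the sign of $s_j$ at the nearby points of $I$. By Gordan's alternative there are two possibilities.

The first is that some $\varphi$ satisfies $\epsilon_\nu p_\varphi(t)b_j<0$ for all $\nu\in D$. For small $\varepsilon>0$, the switching functions of $\psi+\varepsilon\varphi$ then have a sign change in $(0,T)$ near each of the $n$ nodes. This is excluded by (4.2).

The second is that

$$\sum_{\nu=(j,t)\in D}\kappa_\nu\epsilon_\nu e^{-At}b_j=0$$

with coefficients $\kappa_\nu\ge0$, not all zero. Let $t_i$ be the times at which some coefficient is positive. Let $y_i$ be the sum of the vectors $\kappa_\nu\epsilon_\nu b_j$ belonging to the time $t_i$. Then $y_i\ne0$, because $p_\psi(s)y_i>0$ for $s\in I$ near $t_i$, $s\neq t_i$. By continuity, (4.1) implies $q(t_i)y_i\ge0$ for all $i$. Lemma 2.3 now shows that $E(u_\psi)$ is not regular, a contradiction. Hence (H) holds.

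*Sufficiency:* By a *scheme* we mean a finite list of linear functionals of $\psi$ of the following kind. It consists of the values $s_j(t)$ at distinct nodes, together with the derivatives $\dot s_j(t)$ at some of those nodes for which $0<t<T$. Nodes carrying a derivative are called *double*. We show:

(4.3) *Every scheme of at most $n$ functionals is linearly independent.*

We use induction on the number $r$ of double nodes. By adding new nodes, it suffices to treat schemes of exactly $n$ functionals. The case $r=0$ is (H). Let $r\ge1$, and suppose that such a scheme annihilates some $\psi\ne0$. If the derivative at a double node $(j,\tau)$ is removed, the remaining $n-1$ functionals are independent by induction. So their values can be prescribed freely.

Suppose first that $s_j$ does not change sign at some double node $(j,\tau)$. Choose $\varphi$ so that $p_\varphi(\tau)b_j$ is opposite in sign to $s_j$ near $\tau$, while the $n-2$ functionals at the other nodes vanish on $\varphi$. For small $\varepsilon>0$, the $j$-th switching function of $\psi+\varepsilon\varphi$ has two distinct zeros near $\tau$. So this non-zero vector is annihilated by a scheme of $n$ functionals with $r-1$ double nodes, which is impossible.

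Suppose next that all double nodes are sign changes, and let $(j,\tau)$ be one of them. The derivative at this node is a combination of the other $n-1$ functionals. It is not a multiple of the value at the same node, since $b_j$ and $Ab_j$ are independent. So some functional $\ell$ at another node enters with a non-zero coefficient. Choose $\varphi$ with $\ell(\varphi)=\pm1$ on which the rest of these $n-1$ functionals vanish. Select the sign so that $p_\varphi b_j$ crosses zero at $\tau$ in the direction opposite to $s_j$.

For small $\varepsilon>0$, the $j$-th switching function of $\psi+\varepsilon\varphi$ has three distinct zeros at or near $\tau$, which is a gain of one condition. At the node of $\ell$ at most one condition is lost: if that node is double, its sign change leaves a zero nearby. All other conditions are preserved. We again obtain an annihilating scheme of $n$ functionals with fewer double nodes. This contradiction proves (4.3).

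Now let $d=E(u_\psi)$, and let $a$ and $f$ be given. Form the scheme of all zeros of the $s_j$ in $I$, making the multiple zeros in $(0,T)$ double. It annihilates $\psi$, so by (4.3) it has at most $n-1$ functionals and is independent. By adding a suitable $p_\varphi$ to a solution of (2.3), we can therefore find a solution $q$ with these properties:

- at a zero $(j,t)$ which is not a sign change in $(0,T)$, the number $q(t)b_j$ has the sign which $s_j$ has nearby in $I$;
- at a sign change $(j,t)$ in $(0,T)$, we have $q(t)b_j=0$;
- if this sign change is a multiple zero, then $\dot q(t)b_j$ is non-zero and has the direction of the crossing.

Consider $q+Mp_\psi$. Near the zeros of the first and third kinds, both summands satisfy the inequality (4.1) for the input concerned, on neighborhoods independent of $M$. Near a simple sign change, the derivative of $Ms_j$ dominates when $M$ is large. On the rest of $I$, $|s_j|$ is bounded away from zero. So (4.1) holds for large $M$, and $d$ is regular. Q. E. D.

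The passage from distinct to multiple zeros in (4.3) adapts a classical idea from the theory of disconjugate scalar equations [5]. For one input, (H) says that the switching functions form a Chebyshev system, as in the Markov moment problem [6].

On short intervals, (H) can hold with any number of inputs. Suppose that the vectors $A^ib_j$, $0\le i<r_j$, form a basis whenever $r_1+\dots+r_m=n$. If (H) failed for arbitrarily small $T$, Rolle's theorem and a limit of unit vectors $\psi$ would give a non-zero functional annihilating one of these bases. So all targets are regular for small $T$. Such systems are called strictly normal, and the local bound of $n-1$ switchings for them is known from time-optimal control [7], [8]. For arbitrary intervals only two families remain.

**THEOREM 4.2.** *Let $V$ be as above, and let each pair $(A,b_j)$ be controllable. All targets are regular for every $T>0$ if and only if one of the following holds.*

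- (i) *$m=1$, and all eigenvalues of $A$ are real.*
- (ii) *$m=2$, $A$ has real eigenvalues $\lambda_1<\dots<\lambda_n$, and the products $b_{1i}b_{2i}$, $i=1,\dots,n$, alternate in sign. Here $b_{ji}$ are the coordinates of $b_j$ in a corresponding basis of eigenvectors.*

*In all other cases, the irregular targets contain a non-empty open subset of $\partial K$ for all large $T$.*

**PROOF.** *Sufficiency:* We use two classical facts [9, Part V]. A non-zero exponential polynomial with real exponents of total multiplicity $n$ has at most $n-1$ real zeros. A non-zero sum $\sum c_ie^{-\lambda_it}$ has no more real zeros than the sequence $(c_i)$ has changes of sign.

The first fact gives (H) in case (i). In case (ii) we have $s_j=\sum_i\psi_ib_{ji}e^{-\lambda_it}$. Let $i<i'$ be consecutive indices among those for which the coordinate of $\psi$ is non-zero. If $i'=i+1$, exactly one of the two coefficient sequences changes sign between them. Otherwise there are at most $2\le i'-i$ changes. The total is at most $n-1$, so (H) holds. Theorem 4.1 applies in both cases.

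*Necessity:* We assume only that (c) holds for every $T$. By Theorem 3.2 the spectrum is real. List it with multiplicities as $\lambda_1\le\dots\le\lambda_n$. Let $\sigma(\psi)$ be the total number of sign changes of $s_1,\dots,s_m$ on the real line. By (4.2) and a shift of time, $\sigma(\psi)\le n-1$ for all $\psi\neq0$.

For $i\le i'$, let $\Psi(i,i')$ be the left kernel of $\prod_{l=i}^{i'}(A-\lambda_l)$. Since $(A,b_1)$ is controllable, $\psi\mapsto s_1$ maps this space isomorphically onto the exponential polynomials with exponents $-\lambda_i,\dots,-\lambda_{i'}$.

Let $0\ne\psi\in\Psi(i,i')$ and $\varphi\in\Psi(i,i'+1)\setminus\Psi(i,i')$. Then $p_\varphi b_1$ dominates $p_\psi b_1$ as $t\to-\infty$. For small $\varepsilon$ of a suitable sign, $\psi+\varepsilon\varphi$ retains all the sign changes of $\psi$ and acquires another. The same argument at $+\infty$ allows us to lower $i$ by one. Starting from $\Psi(i,i+1)$, we can make $n-2$ such extensions. Consequently

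$$\sigma(\psi)\le1\qquad\text{for }0\ne\psi\in\Psi(i,i+1).\tag{4.4}$$

Let $m\ge2$. If $\lambda_i=\lambda_{i+1}$, take $\psi\in\Psi(i,i+1)$ with $\psi(A-\lambda_i)\ne0$. By controllability, each $s_j$ is $e^{-\lambda_it}$ times a polynomial of degree exactly one. So $\sigma(\psi)=m$, contrary to (4.4). Hence the eigenvalues are simple, and controllability gives $b_{ji}\ne0$.

For $\psi\in\Psi(i,i+1)$, the function $s_j$ now changes sign exactly when

$$\psi_i\psi_{i+1}\,b_{ji}b_{j,i+1}<0 .$$

By (4.4), no two of the $m$ numbers $b_{ji}b_{j,i+1}$ have the same sign. Since this holds for each $i$, we obtain (ii).

Finally, if neither (i) nor (ii) holds, then (c) fails for some $T$, and hence for all larger $T$. The last assertion follows from Theorem 3.1. Q. E. D.

Under (G), the phase constraint is inactive at boundary targets. Without (G) it can destroy the multipliers, even when a system of type (i) is merely enlarged by an independent integrator.

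**EXAMPLE 4.1.** Let $\dot x_1=x_2$, $\dot x_2=u_1$, $\dot x_3=u_2$, $|u_j|\le1$. Take

$$x(0)=0,\qquad x(2)=(1,0,0),\qquad f(x)=-x_3,\qquad g(x)=2x_2+x_3-2 .$$

The endpoint conditions force $x_2=1-|t-1|$. Condition (2.1) holds with $x_3=-\min(t,2-t)$, and the optimal trajectory has $\bar x_3=\min(t,|t-1|,2-t)$. Consider the trajectory starting at the origin with

$$x_2=1-\max(|t-1|,\varepsilon),\qquad x_3=\min(t,\ |t-1|+\varepsilon,\ 2-t).$$

It satisfies the phase constraint, misses the endpoint by $\varepsilon^2$, and lowers the cost by at least $\varepsilon(1-\varepsilon)$. Inequality (2.2) would give $\varepsilon(1-\varepsilon)\le|\beta|\varepsilon^2$ for all small $\varepsilon>0$. Hence there are no multipliers.
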